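# Global Convergence of a Learning Automata-based Fair Load Balancer with a Clipped Threshold, without Time Scale Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yazidi, Hassan, Hammer and Oommen proposed a Learning Automaton (LA) for fair Load Balancing (LB). They argued that its equilibrium is unique and asymptotically stable, in a limit where the barrier $p_{min}$ vanishes, the learning rates $\theta$ and $\alpha$ are infinitely separated, and every queue is in steady state. We analyze the automaton and the queues together. As in their model, arrivals are Poisson, service is exponential, and response times are revealed at dispatch. We make one change: the reward threshold is clipped to a fixed interval containing its equilibrium value. For every load below capacity and every sufficiently small positive barrier, the system then converges from every initial state, including overloaded ones. The limiting mean square error is of exact order $\theta+\alpha$, for all small learning rates and whatever their ratio. We also treat the original, unclipped scheme with a small barrier. From a fixed start with no overloaded server, it coincides with a clipped scheme for a superpolynomial time, with high probability. From certain backlogged starts, with two identical servers and any fixed ratio $\alpha/\theta$, it oscillates for an exponential time.**

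***Index Terms*—Learning Automata, Fair Load Balancing, Stochastic Approximation, Queue Stability.**

## I. Introduction

A dispatcher is fair if the mean response time of a request does not depend on the server that receives it. The authors of [1] pursued this goal with a reward-inaction LA that does not know the service rates. It averages the response times of each server with learning rate $\alpha$, and rewards a response that beats the mean of these averages. The action probabilities move with learning rate $\theta$ and never fall below a barrier $p_{min}$.

The main result of [1] (Theorems 3 and 4 there) is that the scheme has a unique, asymptotically stable equilibrium. It concerns a differential equation obtained by letting $\theta\ll\alpha\to0$ and $p_{min}\to0$, and by replacing each queue with a stationary $M/M/1$ queue. This replacement presupposes that no server is ever overloaded, although overload does occur in the experiments of [1, Sec. V-B]. The result gives no rate of convergence and no error bound for the random system.

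We prove a global, quantitative theorem for the random system, after clipping the threshold. We also show that the corresponding statement is false without the clip.

### A. Distinctive Properties of the Analysis

1) Stability of the queues is proved rather than assumed. For some probability vectors the queues have no stationary distribution, so the usual averaging argument is not available at the outset.
2) Neither learning rate has to dominate the other.
3) The reward probability of a server depends on the entire probability vector, through the threshold. We retain this coupling, which the uniqueness and stability arguments of [1] omit. None of our proofs relies on those of [1].

### B. Contributions of the Paper

For the clipped scheme, at any load below capacity, we prove the following.

- For every barrier that is compatible with stability, the equilibrium is unique, and for small $\theta$ the workloads have exponential moments bounded uniformly in the learning rates (Theorems 1 and 2).
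- For small positive barriers, the mean dynamics are globally exponentially stable for every ratio $\alpha/\theta$ (Theorem 3).
- **Main result.** For small barriers and learning rates, and a clipping interval containing the equilibrium threshold, the mean square error falls to $O(\theta+\alpha)$ from every initial state, within a time whose order we specify. This error order is exact. Whenever the load permits equal response times, Jain's fairness index is $1-O(p_{min}^2)-O((\theta+\alpha)^2)$ (Theorem 4).

For the original scheme with a small barrier, we prove the following.

- From an underloaded start it agrees with a clipped scheme, with high probability, for longer than any power of $1/(\theta+\alpha)$ (Theorem 5).
- With two identical servers and any fixed ratio $\alpha/\theta$, it can keep a backlog of at least $1/\theta$ for exponentially many steps (Theorem 6).

### C. Organization of the Paper

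Section II reviews related work, and Section III recalls LA with barriers. Section IV presents the model and the analysis of the clipped scheme. Section V treats the original scheme, and Section VI concludes.

## II. Background and Related Work

LA whose rewards depend on their own action probabilities were used for routing in [5]. The barriers of [1] come from [2], and were later applied to games [3]. Borkar and Kumar [6] obtained convergence of a two-time scale routing scheme to a Wardrop equilibrium in a Cesàro sense. Purkayastha and Baras [7] analyzed delay-driven ant routing through limiting differential equations. Relative entropy is a classical Lyapunov function for such dynamics; see, for example, [8].

Dispatching with unknown service rates is studied in [9], [10]. Those algorithms estimate the rates explicitly and compete with a policy that knows them.

The closest error bounds come from stochastic approximation. Lamouri, Baudry and Gast [12] obtain, in our notation, a mean square error of order $\alpha+\theta^2/\alpha^2$, for finite-state noise and iterates in a compact set. Singh, Borkar and Moulines [13] treat projected two-time scale iterations. Haque and Maguluri [11] allow unbounded Markov noise, with one time scale and a noise kernel that does not depend on the iterate. Our noise is unbounded, depends on the iterate, and can be transient when the iterate is frozen. We know of no earlier result that covers this system.

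We borrow three techniques: Poisson-equation averaging [15], the passage from negative drift to exponential moments [16], and joint drift conditions for a chain and its controlling parameter [14]. Oscillations caused by stale information are well known [17], [19], and saturation of a delay metric has been used to limit them [18].

## III. Stochastic Learning Automata

An LA [4] draws one of $r\ge2$ actions from a probability vector $p$ and receives a response $v\in\{0,1\}$. Write $\varepsilon=p_{min}$ and $b=1-r\varepsilon$. After choosing action $i$, the reward-inaction LA with barriers makes the update

$$p\leftarrow p+\theta v\,(\varepsilon\mathbf 1+b\,\mathbf e_i-p).\tag{1}$$

This keeps $p$ in $S=\{p:\ p_i\ge\varepsilon,\ \sum_ip_i=1\}$.

## IV. LA Load Balancing Model

### A. Model

There are $r$ first-come-first-served servers, with exponential service rates $\mu_i$. We choose the time unit so that the Poisson arrival rate is $1$, and assume throughout that

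$$\Delta:=\sum_i\mu_i-1>0,\qquad 0<\varepsilon<\min(1/r,\mu_{min}).$$

If $\Delta\le0$ or $\varepsilon\ge\mu_{min}$, no dispatcher with barrier $\varepsilon$ can stabilize the queues.

Let $W_i(n)$ be the workload of server $i$ just before request $n$. This request goes to server $I_n$ and has service time $\sigma_n$. The next request arrives $\tau_n$ later. Thus the response time and the new workloads are

$$s_n=W_{I_n}(n)+\sigma_n,\qquad W_i(n+1)=\big(W_i(n)+1_{\{I_n=i\}}\sigma_n-\tau_n\big)^+ .$$

As in [1], $s_n$ is observed before the next dispatch. Let $\mathcal F_n$ be the history before request $n$.

The spare capacity of server $i$ is $x_i=x_i(p)=\mu_i-p_i$. Define $x^\circ>0$ by $\sum_i(\mu_i-x^\circ)^+=1$, and put

$$p_i^\circ=(\mu_i-x^\circ)^+,\qquad T^\circ=\frac1r\sum_i\frac1{x_i(p^\circ)} .$$

This is the Wardrop allocation. Every server is used, and has mean response time $T^\circ=r/\Delta$, exactly when $\Delta<r\mu_{min}$. We call this case a *fair load*.

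### B. Initialization Criteria

The initial values $p(0)\in S$, $W(0)\ge0$ and response time estimates $\hat s(0)\ge0$ are arbitrary. Convergence times are measured by

$$n_*=|W(0)|+\frac1\omega\log\Big(\frac1\theta+|W(0)|+|\hat s(0)|\Big),\qquad \omega=\min(\theta,\alpha),$$

where $\theta\le 1/3$ and $\alpha\le1$.

### C. Details of the Scheme

Fix $K>1$, and let $\Pi$ be the projection onto $[1/K,K]$.

**Algorithm 1.** For each request $n$:

1. Draw $I_n$ from $p(n)$ and observe $s_n$.
2. Set $v_n=1$ if $s_n\le c(n):=\Pi\big(\frac1r\sum_k\hat s_k(n)\big)$, and $v_n=0$ otherwise.
3. Replace $\hat s_{I_n}$ by $\hat s_{I_n}+\alpha(s_n-\hat s_{I_n})$.
4. Update $p$ by (1).

Deleting $\Pi$ gives the *original scheme*. Its reward is the one in Eq. (5) of [1], on which the theorems there are based. (The pseudo-code of [1] compares $\hat s_i$ rather than $s_n$ with the threshold. We do not study that variant.)

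Write $z=(p,\hat s)$. For a small $\delta>0$, chosen below, define

$$D_i(p,c)=1-e^{-cx_i^+},\qquad \bar D=\sum_jp_jD_j,\qquad m_i(p)=\frac1{\max(x_i,\delta)},$$

$$F_i(p,c)=bp_iD_i-(p_i-\varepsilon)\bar D,\qquad G_i(z)=p_i\,(m_i(p)-\hat s_i).$$

We write $F(z)$ for $F$ evaluated at the threshold determined by $\hat s$. The *mean dynamics* are $\dot p=\theta F(z)$, $\dot{\hat s}=\alpha G(z)$.

### D. Theoretical Analysis

Positive constants $C,\kappa,\gamma,\eta$ may change from line to line. They never depend on $\theta,\alpha,n$ or, unless stated, on the initial state. The constants $C_0,\kappa_0$ depend only on $\mu$ and $K$. We write $\|\cdot\|_k$ for the $L^k$ norm and $\mathsf dX=E[X(n+1)\mid\mathcal F_n]-X(n)$ for the drift.

We use one identity repeatedly. Let $g$ have polynomial growth and $g(0)=0$, and put $g^\sharp(w)=g(w)+\int_0^wg$. Direct integration gives $E\,g^\sharp((w-\tau_n)^+)=\int_0^wg$. Hence

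$$\mathsf d\,g^\sharp(W_i)=p_i\int_0^\infty g(W_i+t)e^{-\mu_it}\,dt-g(W_i).\tag{2}$$

**Theorem 1.** *There is $\delta_0>0$ with the following property. For $\delta\in(0,\delta_0]$, let*

$$\Gamma(n)=|W(n)|+\theta^{-1}\big(2\delta-\min_ix_i(p(n))\big)^+.$$

*For all sufficiently small $\theta$, all $\alpha$ and every initial state,*

$$E\,e^{\eta\Gamma(n)}\le C+C(1-\gamma)^ne^{C\Gamma(0)} .$$

*Proof.* Given $\mathcal F_n$ and $I_n=i$, the reward probability is

$$\varphi_i=1-e^{-\mu_i(c-W_i)^+}.$$

It vanishes if $W_i\ge K$, and is at least $1-e^{-\mu_{min}/K}$ if $W_i=0$. Take $3\delta_0\le(\mu_{min}-\varepsilon)/2$. If $x_i\le3\delta$, then $p_i-\varepsilon\ge(\mu_{min}-\varepsilon)/2$, and so

$$\frac{\mathsf dp_i}\theta=bp_i\varphi_i-(p_i-\varepsilon)\sum_jp_j\varphi_j\le1_{\{W_i<K\}}-a\sum_j\mu_j1_{\{W_j=0\}},\tag{3}$$

where $a=\varepsilon(\mu_{min}-\varepsilon)(1-e^{-\mu_{min}/K})/(2\mu_{max})$.

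We now apply (2) three times.

First, let $L=\sum_j\mu_jg^\sharp(W_j)$ with $g=1_{\{w>0\}}$. Then

$$\mathsf dL=-\Delta+\sum_j\mu_j1_{\{W_j=0\}}.$$

Second, let $L'$ be the same sum with $g=1-e^{-\beta w}$ and $\beta=\delta/(4r)$. If all $x_j\ge\delta$, then

$$\mathsf dL'=\sum_j\Big(-x_j+\mu_je^{-\beta W_j}\frac{x_j+\beta}{\mu_j+\beta}\Big)\le r\beta-\delta\big(1-e^{-\beta\max_jW_j}\big).$$

This is at most $-\delta/4$ when $\max_jW_j\ge\beta^{-1}\log2$.

Third, let $Y_i=g^\sharp(W_i)$ with $g=e^{-\delta w}-e^{-2w}$. This is bounded, and

$$\mathsf dY_i=e^{-2W_i}\frac{x_i+2}{\mu_i+2}-e^{-\delta W_i}\frac{x_i+\delta}{\mu_i+\delta}.$$

Put $A=(\mu_{max}+2)e^{2K}$. Since $x_i>-1$, we have $A\,\mathsf dY_i\ge1_{\{W_i<K\}}-4A\delta/\mu_{min}$ whenever $x_i\le3\delta$.

Define

$$Z_0=aL',\qquad Z_i=\frac{2\delta-x_i}\theta-AY_i+aL\quad(1\le i\le r).$$

If $x_i\le3\delta$, the indicator terms cancel and $\mathsf dZ_i\le4A\delta/\mu_{min}-a\Delta$. We take $\delta_0$ so small that this is at most $-a\Delta/2$.

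Every increment of every $Z_i$ is bounded by $C(1+\sigma_n+\tau_n)$. Fix a small $\eta$. By Taylor's formula, one step multiplies the conditional mean of $e^{\eta Z_i}$ by at most $C$. In the cases of negative drift found above, the factor is at most $1-2\gamma$.

Since $Z_i-Z_0=(2\delta-x_i)/\theta+O(1)$, the remaining cases are as follows.

- If $x_i>3\delta$, then $e^{\eta Z_i}\le Ce^{-\eta\delta/\theta}e^{\eta Z_0}$.
- If some $x_j<\delta$, then $e^{\eta Z_0}\le Ce^{-\eta\delta/\theta}e^{\eta Z_j}$.
- If $\max_jW_j<\beta^{-1}\log2$, then $e^{\eta Z_0}\le C$.

For small $\theta$, the sum $V=\sum_{i=0}^re^{\eta Z_i}$ therefore satisfies $\mathsf dV\le-\gamma V+C$. Iterate this inequality, and note that $\kappa\Gamma-C\le\log V\le C\Gamma+C$. ∎

Theorem 1 justifies averaging over the queues.

**Lemma 1.** *Let $f$ be a $C^2$ function of $p$, and put $(\vartheta,\dot f)=(\theta,\nabla f\cdot F)$. Alternatively, let $f$ be a polynomial of degree at most two in $\hat s$, and put $(\vartheta,\dot f)=(\alpha,\nabla f\cdot G)$. Let $k\ge2$, $\delta\le\delta_0$, and let $\theta$ be small. For $n\ge C_kn_*$,*

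$$f(n+1)-f(n)=\vartheta\big[\dot f(z(n))+\xi_{n+1}+B_n-B_{n+1}+R_n\big],\tag{4}$$

*where $(\xi_n)$ is a martingale difference sequence and*

$$\|z(n)\|_k+\|W(n)\|_k+\|\xi_{n+1}\|_k+\|B_n\|_k\le C_k,\qquad\|R_n\|_k\le C_k(\theta+\alpha).$$

*For a fixed initial state with $\min_ix_i\ge2\delta$, this holds for all $n\ge0$, with constants depending on that state.*

*Proof.* By Theorem 1, from time $n_0=\lceil C(|W(0)|+1/\theta)\rceil$ onward all moments of $W(n)$ are bounded and

$$P\big(\min_ix_i<\delta\big)\le Ce^{-\eta\delta/\theta}.\tag{5}$$

Responses before $n_0$ are at most $|W(0)|+\sum_{l<n_0}\sigma_l$. Hence $\|\hat s(n_0)\|_k\le C_k(1/\theta+|W(0)|+|\hat s(0)|)$. For $n\ge n_0$, convexity and $p_i\ge\varepsilon$ give

$$E\hat s_i(n+1)^k\le(1-\alpha\varepsilon)E\hat s_i(n)^k+C_k\alpha .$$

This proves the moment bounds on $z$ and $W$. In the last case of the lemma we may take $n_0=0$.

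Fix a server $i$, and put $x=\max(x_i,\delta)$ and $q=\mu_i-x$. Let $\phi(w)$ be either $1-e^{-\mu_i(c-w)^+}$ or $w+1/\mu_i$. Its stationary mean in an $M/M/1$ queue with arrival rate $q$ is

$$\bar\phi=\frac x{\mu_i}\Big(\phi(0)+q\int_0^\infty\phi(t)e^{-xt}dt\Big),$$

which equals $1-e^{-cx}$ or $1/x$, respectively. Define

$$g(w)=\phi(w)-\bar\phi+q\int_0^\infty e^{-xt}\big(\phi(w+t)-\bar\phi\big)dt .$$

Then $g(0)=0$, and Fubini's theorem gives

$$g(w)-q\int_0^\infty g(w+t)e^{-\mu_it}dt=\phi(w)-\bar\phi.$$

Write $h(z,w)=g^\sharp(w)$. Both $|h|$ and its Lipschitz constant in $z$ are at most $C(1+w)^2$. By (2), on the event $\{x_i\ge\delta\}$,

$$\phi(W_i(n))-\bar\phi=h(z(n),W_i(n))-E\big[h(z(n),W_i(n+1))\mid\mathcal F_n\big].\tag{6}$$

Expand $f$ to first order, and place the Taylor remainder in $R_n$. The first-order term, divided by $\vartheta$, is a martingale difference plus its conditional mean. Outside the event in (5), that mean is

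$$\dot f+\sum_ia_i(z)\big(\phi(W_i)-\bar\phi\big).$$

Here $a_i=p_i\nabla f\cdot(\varepsilon\mathbf 1+b\mathbf e_i-p)$ in the first case, and $a_i=p_i\partial_if$ in the second.

Put $b(z,W)=\sum_ia_i(z)h(z,W_i)$, with $h$ taken for server $i$, and let $B_n=b(z(n),W(n))$. By (6), the last sum equals $B_n-B_{n+1}$, plus the martingale difference

$$b(z(n),W(n+1))-E[b(z(n),W(n+1))\mid\mathcal F_n],$$

plus $b(z(n+1),W(n+1))-b(z(n),W(n+1))$. Since $|z(n+1)-z(n)|\le C(\theta+\alpha)(1+s_n+|z(n)|)$, Hölder's inequality bounds the $L^k$ norm of this last term by $C_k(\theta+\alpha)$. The same bound holds for the error on the event in (5). ∎

For a probability vector $q$, let

$$H_q(p)=\sum_i\big(q_i\log(q_i/p_i)+p_i-q_i\big).$$

Each summand is nonnegative, and $H_q(p)\ge|p-q|^2/2$ by Pinsker's inequality. Since $\sum_iF_i=0$, we will use the identity

$$\nabla H_q\cdot F=\sum_i(p_i-q_i)\frac{F_i}{p_i}=\sum_i(p_i-q_i)\Big(bD_i+\frac{\varepsilon\bar D}{p_i}\Big).\tag{7}$$

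**Lemma 2.** *Let $p\in S$ and $c\in[1/K,K]$. If $x_i(q)>0$, then*

$$(p_i-q_i)\big(D_i(p,c)-D_i(q,c)\big)\le-\kappa_0\min(1,x_i(q))\,(p_i-q_i)^2.\tag{8}$$

*If $\varepsilon\le1/(2r)$, then*

$$\nabla H_{p^\circ}\cdot F(p,c)\le-\kappa_0|p-p^\circ|^2+r\varepsilon.\tag{9}$$

*Proof.* On $[0,\mu_{max}]$, the slope of $1-e^{-cx}$ is at least $e^{-K\mu_{max}}/K$. Also $|x_i(p)^+-x_i(q)|\ge\min(1,x_i(q))|p_i-q_i|$. This gives (8).

The vector $p^\circ$ is supported on the indices that maximize $D_i(p^\circ,c)$. Hence $\sum_i(p_i-p_i^\circ)D_i(p^\circ,c)\le0$. Together with (7) and (8), this gives (9). ∎

**Theorem 2.** *There is exactly one pair $(p^*,c^*)$, with $p^*\in S$, such that*

$$F(p^*,c^*)=0,\qquad c^*=\Pi\Big(\frac1r\sum_iT_i^*\Big),\qquad T_i^*:=\frac1{x_i(p^*)}>0 .$$

*As $\varepsilon\to0$, $|p^*-p^\circ|=O(\sqrt\varepsilon)$. If the load is fair and $1/K<T^\circ<K$, then*

$$\frac{T_i^*}{T_j^*}=1+(e-1)\,\varepsilon\Big(\frac1{p_i^\circ}-\frac1{p_j^\circ}\Big)+O(\varepsilon^2).\tag{10}$$

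*Proof.* Fix $c$. Since $\Delta>0$, we have $\bar D>0$ on $S$. Since $\varepsilon<\mu_{min}$, a zero of $F(\cdot,c)$ must then have $\varepsilon<p_i<\mu_i$. The zeros are exactly the points of $S$ at which the numbers

$$f_i(p_i,c)=\big(1-e^{-c(\mu_i-p_i)}\big)\frac{p_i}{p_i-\varepsilon}$$

have a common positive value. Each $f_i$ decreases strictly from $\infty$ to $0$ on $(\varepsilon,\mu_i)$, and $r\varepsilon<1<\sum_i\mu_i$. So there is a unique zero $p(c)$. It is continuous in $c$ by compactness.

Let $c<c'$. Some $j$ has $p_j(c')\le p_j(c)$, so the common value is larger at $c'$. It follows that $c'x_i(p(c'))>c\,x_i(p(c))$ for every $i$. This is immediate if $p_i(c')\le p_i(c)$. Otherwise the second factor of $f_i$ has decreased, so the first must have increased.

Consequently $c^{-1}\Pi\big(\frac1r\sum_i1/x_i(p(c))\big)$ is the median of three continuous, strictly decreasing functions of $c$. It is at least $1$ at $c=1/K$ and at most $1$ at $c=K$, so it equals $1$ exactly once.

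The bound on $|p^*-p^\circ|$ follows from (9). Let stars denote values at the equilibrium. The equation $F=0$ reads

$$bD_i^*=\bar D^*(1-\beta_i),\qquad\beta_i:=\varepsilon/p_i^*.\tag{11}$$

For a fair load, $\beta_i=O(\varepsilon)$, so $x_i^*-x_j^*=O(\varepsilon)$. As $\sum_ix_i^*=\Delta$, we obtain $x_i^*=x^\circ+O(\varepsilon)$ and $c^*x^\circ=1+O(\varepsilon)$. Subtracting two instances of (11) gives

$$e^{-1}\frac{x_i^*-x_j^*}{x^\circ}=(1-e^{-1})\,\varepsilon\Big(\frac1{p_j^\circ}-\frac1{p_i^\circ}\Big)+O(\varepsilon^2),$$

which is (10). ∎

From now on $\delta\le\min(\delta_0,\frac12\min_ix_i^*)$. Put $z^*=(p^*,T^*)$, $\tilde z=(\tilde p,\tilde s)=z-z^*$ and $\tilde c=c-c^*$. Note that $|\tilde c|\le|\tilde s|$ and $|F|+|G|\le C|\tilde z|$.

**Theorem 3.** *There is $\varepsilon_0=\varepsilon_0(\mu,K)>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. There are a $C^2$ function $U(p)$ and a quadratic $Q(\hat s)=\sum_i\tilde s_i^2/\nu_i$, with $\nu_i>0$, such that $\kappa|\tilde p|^2\le U\le C|\tilde p|^2$, $|\nabla U|\le C|\tilde p|$ and*

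$$\nabla U\cdot F+\nabla Q\cdot G\le-\gamma|\tilde z|^2\qquad\text{on }S\times\mathbb R_+^r.\tag{12}$$

*In particular, $z^*$ is globally exponentially stable for the mean dynamics, for every ratio $\alpha/\theta$.*

*Proof.* All asymptotic notation refers to $\varepsilon\to0$, uniformly in $c\in[1/K,K]$.

*a) Localization.* Write $H^\circ=H_{p^\circ}$. Near $p^\circ$ we have $H^\circ\le C_0|p-p^\circ|$. By (9), we can therefore choose $h_0=C_0\sqrt\varepsilon$ so that

$$\nabla H^\circ\cdot F\le-r\varepsilon\quad\text{whenever }H^\circ\ge h_0.\tag{13}$$

On $\mathcal A_1=\{H^\circ\le2h_0\}$ we have $|p-p^\circ|=o(1)$ and $\bar D=1-e^{-cx^\circ}+o(1)$. There we also have $p_i\le2h_0$ whenever $p_i^\circ=0$.

Let $\mathcal N=\{i:\mu_i<x^\circ\}$. For $i\in\mathcal N$ and $p\in\mathcal A_1$,

$$F_i=p_i(bD_i-\bar D)+\varepsilon\bar D\le-\kappa_0p_i+\varepsilon .$$

So $F_i\le-\varepsilon$ when $p_i\ge h_1:=2\varepsilon/\kappa_0$. Define

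$$\mathcal A=\{p\in\mathcal A_1:\ p_i\le2h_1\text{ for }i\in\mathcal N\},$$

$$\Psi=\sum_{i\in\mathcal N}\big((p_i-h_1)^+\big)^3+M_1\big((H^\circ-h_0)^+\big)^3 .$$

On $\mathcal A_1$, no term of $\Psi$ increases along $F$. Off $\mathcal A_1$, the last term dominates if $M_1$ is large. Thus $\nabla\Psi\cdot F\le0$ on $S$, and $\nabla\Psi\cdot F\le-3h_1^2\varepsilon$ off $\mathcal A$. Since $F(p^*,c^*)=0$, we have $H^\circ(p^*)<h_0$ and $p_i^*<h_1$ for $i\in\mathcal N$. Hence $\Psi$ vanishes near $p^*$.

*b) The probabilities on $\mathcal A$.* Write $H=H_{p^*}$. By (7) and (11),

$$\nabla H\cdot F=b\sum_i\tilde p_i(D_i-D_i^*)-\bar D\sum_i\frac{\beta_i\tilde p_i^2}{p_i}+(\bar D-\bar D^*)\sum_i\beta_i\tilde p_i .$$

Split

$$D_i-D_i^*=\big[D_i(p,c)-D_i(p^*,c)\big]+\chi(x_i^*),\qquad\chi(x)=e^{-c^*x}-e^{-cx}.$$

The bracket is controlled by (8). Let $j$ minimize $\beta_j$. Then (11) gives $|x_i^*-x_j^*|\le C_0\beta_i$. Since $|\chi'|\le C_0|\tilde c|$ on $[0,\mu_{max}]$ and $\sum_i\tilde p_i=0$,

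$$\Big|\sum_i\tilde p_i\chi(x_i^*)\Big|\le C_0|\tilde c|\sum_i\beta_i|\tilde p_i| .$$

Also $\bar D\ge\kappa_0$ and $|\bar D-\bar D^*|\le C_0(|\tilde p|+|\tilde c|)$. Completing the square in each $|\tilde p_i|$ yields

$$\nabla H\cdot F\le-\kappa_0|\tilde p|^2+C_0\Big(\sum_i\beta_ip_i\Big)\big(|\tilde p|^2+\tilde c^2\big).\tag{14}$$

We claim that $\sum_i\beta_ip_i=o(\sqrt\varepsilon)$ on $\mathcal A$. There are three cases.

- If $\mu_i>x^\circ$, then $\beta_i=O(\varepsilon)$.
- If $\mu_i<x^\circ$, then $\beta_i\le1$ and $p_i=O(\varepsilon)$.
- If $\mu_i=x^\circ$, then $p_i=O(\sqrt\varepsilon)$ and $\beta_i=1-bD_i^*/\bar D^*=o(1)$.

*c) The estimates.* Take $\nu_i=\varepsilon$ if $p_i^\circ=0$, and $\nu_i=p_i^\circ/2$ otherwise. Everywhere,

$$\nabla Q\cdot G\le\sum_i\frac{p_i}{\nu_i}\big((m_i-T_i^*)^2-\tilde s_i^2\big).$$

On $\mathcal A$ we have $1\le p_i/\nu_i\le C_0\varepsilon^{-1/2}$ and $|m_i-T_i^*|\le C_0|\tilde p_i|$. So there,

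$$\nabla Q\cdot G\le C_0\varepsilon^{-1/2}|\tilde p|^2-|\tilde s|^2.\tag{15}$$

Off $\mathcal A$, we have $\nabla Q\cdot G\le C-\varepsilon|\tilde s|^2$.

*d) Combination.* Let $U=M_2\varepsilon^{-1/2}H+M_3\Psi$, with $M_2$ large and depending only on $\mu$ and $K$. After multiplication by $M_2\varepsilon^{-1/2}$, the last term of (14) is $o(1)|\tilde z|^2$. So (14) and (15) give (12) on $\mathcal A$ for small $\varepsilon$. Off $\mathcal A$, (12) follows by taking $M_3$ large. The bounds on $U$ follow from Pinsker's inequality, $U(p^*)=0$ and $\nabla U(p^*)=0$.

Finally, along the mean dynamics, $\Lambda=U/\theta+Q/\alpha$ satisfies $\dot\Lambda\le-\gamma|\tilde z|^2\le-\kappa\omega\Lambda$. ∎

Setting $\hat s=m(p)$ in (12) gives $G=0$. So the reduced equation $\dot p=\theta F(p,m(p))$, which corresponds to $\theta\ll\alpha$, is also exponentially stable. If $1/K<T^\circ<K$ and $\varepsilon$ is small, the clip is inactive near $z^*$. Theorem 3 thus contains the stability assertion of [1], now with a positive barrier.

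We come to the main theorem. The mean response time of server $i$ up to time $n$ is

$$T_i(n)=\frac{\sum_{l<n}E[s_l1_{\{I_l=i\}}]}{\sum_{l<n}P(I_l=i)} .$$

**Theorem 4.** *Let $1/K<T^\circ<K$, and let $\varepsilon>0$ be sufficiently small in terms of $\mu$ and $K$. There are $C$ and $\theta_0>0$ such that, for all $\theta,\alpha\in(0,\theta_0]$ and every initial state, Algorithm 1 satisfies:*

1. *$E|z(n)-z^*|^2\le C(\theta+\alpha)$ for all $n\ge Cn_*$;*
2. *$\limsup_nE|z(n)-z^*|^2\ge(\theta+\alpha)/C$;*
3. *$\limsup_n|T_i(n)-T_i^*|\le C(\theta+\alpha)$ for every $i$.*

*For a fair load, Jain's index $J(n)=(\sum_iT_i(n))^2/(r\sum_iT_i(n)^2)$ satisfies*

$$\liminf_nJ(n)\ge1-C_0\varepsilon^2-C(\theta+\alpha)^2 .$$

*Proof.* Write $\mathcal E_n=E|\tilde z(n)|^2$.

*a) Upper bound.* Apply Lemma 1 to $U$ and to $Q$, with correctors $B_n$ and $B_n'$. Put

$$u_n=EU(p(n))+\theta EB_n,\qquad q_n=EQ(\hat s(n))+\alpha EB_n'.$$

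For $n\ge Cn_*$,

$$u_{n+1}-u_n\le\theta E\dot U+C\theta(\theta+\alpha),\qquad q_{n+1}-q_n\le\alpha E\dot Q+C\alpha(\theta+\alpha).\tag{16}$$

Let $\Lambda_n=u_n/\theta+q_n/\alpha$. Then $\Lambda_n\le C\mathcal E_n/\omega+C$, so (12) and (16) give

$$\Lambda_{n+1}\le\Lambda_n-\gamma\mathcal E_n+C(\theta+\alpha)\le(1-\kappa\omega)\Lambda_n+C(\theta+\alpha).$$

At the start of this range, $\omega\Lambda_n\le C$. After $C\omega^{-1}\log(1/\theta)$ further steps, $\omega\Lambda_n\le C(\theta+\alpha)$. Since $\Lambda_n\ge EU/\theta+EQ/\alpha-C$, the component with the smaller learning rate then has mean square error $O(\theta+\alpha)$.

Suppose that this component is $p$. From (12) and $|\dot U|\le C|\tilde p||\tilde z|$, we get $\dot Q\le-\frac\gamma2|\tilde s|^2+C|\tilde p|^2$. So (16) gives

$$q_{n+1}\le(1-\kappa\alpha)q_n+C\alpha(\theta+\alpha).$$

The bound for $\hat s$ follows after another $C\alpha^{-1}\log(1/\theta)$ steps. The other case is symmetric, using $|\dot Q|\le C|\tilde s||\tilde z|$.

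*b) Lower bound.* Apply Lemma 1 with $f=p_1$ if $\theta\ge\alpha$, and with $f=\hat s_1$ otherwise. By construction, $\xi_{n+1}$ is $(f(n+1)-f(n))/\vartheta$ plus a function of the history $\mathcal F_n$ and $W(n+1)$.

For large $n$ the workloads have bounded means and $\tau_{n-1}$ is exponential, so $P(W(n)=0)\ge\kappa$. On $\{W(n)=0\}$, consider the following pairs of events.

- For $f=p_1$: the events $\{I_n=i,\ \sigma_n\le1/K<\tau_n\}$, for $i=1,2$.
- For $f=\hat s_1$: the events $\{I_n=1,\ \sigma_n\le1,\ \tau_n>3\}$ and $\{I_n=1,\ 2\le\sigma_n\le3<\tau_n\}$.

Each event has conditional probability at least $\kappa$ and forces $W(n+1)=0$. Within each pair, the values of $\xi_{n+1}$ differ by at least $b$. Hence $E\xi_{n+1}^2\ge\kappa$.

Sum (4) over $\lceil1/\vartheta\rceil$ consecutive steps and take $L^2$ norms. Using the orthogonality of the $\xi_n$ and $|\dot f|\le C|\tilde z|$, we obtain

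$$\sqrt{\kappa\vartheta}\le C\limsup_n\sqrt{\mathcal E_n}+C(\theta+\alpha).$$

As $\vartheta\ge(\theta+\alpha)/2$, part 2 follows for small $\theta_0$.

*c) Response times.* Let $\Phi=(F,G)$. Apply (4) to each coordinate, take expectations and average over time. The time averages of $E\Phi(z(n))$ are asymptotically $O(\theta+\alpha)$.

The map $\Phi$ is smooth near $z^*$, and $|\Phi|\le C|\tilde z|$. So $\Phi=\Phi'(z^*)\tilde z+O(|\tilde z|^2)$ everywhere. By (12), $|\Phi|\ge\kappa|\tilde z|$, so $\Phi'(z^*)$ is injective on $\{\sum_i\tilde p_i=0\}$. By part 1, the time averages of $E\tilde z(n)$ are therefore asymptotically $O(\theta+\alpha)$.

The update of $\hat s_i$ telescopes, and $E\hat s_i(n)$ is bounded in $n$. Hence the time averages of $E[s_n1_{\{I_n=i\}}]$ and $E[p_i\hat s_i]$ agree asymptotically. Finally,

$$p_i\hat s_i-p_iT_i^*=p_i^*\tilde s_i+\tilde p_i\tilde s_i,\qquad P(I_n=i)=Ep_i\ge\varepsilon.$$

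This proves part 3. Since $1-J(n)$ is the variance of the numbers $T_i(n)$ divided by their mean square, the last assertion follows from (10). ∎

### E. Summary of the Theoretical Results

With a bounded threshold, a heavily backlogged server earns no rewards. This gives stability (Theorem 1) and permits averaging (Lemma 1). The equilibrium is unique, and at a fair load its unfairness is given by (10). For a small barrier the threshold has only a weak effect on the probabilities, which is why one pair of Lyapunov functions serves every ratio of the learning rates (Theorem 3). Theorem 4 transfers this to the random system.

## V. The Original Scheme

### A. Underloaded Initial States

**Theorem 5.** *Fix an initial state with $0<p_i(0)<\mu_i$ and $\hat s_i(0)>0$ for all $i$. There is $K$, with $1/K<T^\circ<K$, such that the following holds for every sufficiently small $\varepsilon$ and every $k\ge1$. For all small $\theta$ and $\alpha$, the original scheme coincides with Algorithm 1 during the first $(\theta+\alpha)^{-k}$ steps, with probability at least $1-C_k(\theta+\alpha)^k$. The constants may depend on the initial state.*

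Consequently, for $Cn_*\le n\le(\theta+\alpha)^{-k}$ and $t>0$, the original scheme satisfies

$$P\big(|z(n)-z^*|>t\sqrt{\theta+\alpha}\,\big)\le Ct^{-2}+C_k(\theta+\alpha)^k .$$

*Proof.* We run Algorithm 1 and show that the clip is not used. Put

$$x_-=\tfrac12\min\big(x^\circ,\min_ix_i(p(0))\big),\qquad h_+=H^\circ(p(0))+1,$$

$$s_-=\tfrac12\min\big(1/\mu_{max},\min_i\hat s_i(0)\big),\qquad s_+=1+\max\big(2/x_-,\max_i\hat s_i(0)\big).$$

Take $K>\max(2/s_-,s_++1)$, which implies $1/K<T^\circ<K$, and take $\delta\le x_-/2$. Consider the constraints

$$H^\circ\le h_+,\qquad p_i\le\mu_i-x_-,\qquad\hat s_i\le s_+,\qquad-\hat s_i\le-s_- .$$

Each has the form $f\le a_f$ and holds initially. Let $\mathcal R$ be the region where $f\le a_f+\zeta$ for every constraint, with $\zeta<\min(1,x_-/2,s_-/2)$. The clip is inactive in $\mathcal R$.

We claim that, for small $\zeta$ and $\varepsilon$, we have $\dot f\le-\kappa$ at all points of $\mathcal R$ where $f>a_f$. For $H^\circ$, this is (13). For $\pm\hat s_i$, it follows from $1/\mu_{max}\le m_i\le2/x_-$.

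For $p_i$, choose $j$ with $p_j^\circ>0$ and $p_j\le p_j^\circ$. Then $x_j\ge x^\circ\ge2x_-$, and the bound on $H^\circ$ keeps $p_j$ away from zero, independently of $\varepsilon$. Moreover $x_i<x_-$, while every $x_l\ge x_--\zeta$. Thus $\bar D-D_i\ge\kappa'-K\zeta$, where $\kappa'>0$ does not depend on $\zeta$ or $\varepsilon$. Since $p_i>x_-$ and $F_i\le-p_i(\bar D-D_i)+\varepsilon$, the claim follows.

By Lemma 1 and Burkholder's inequality, whenever $0\le n'-n\le\lceil1/\vartheta\rceil$,

$$\Big\|f(n')-f(n)-\vartheta\sum_{n\le l<n'}\dot f(z(l))\Big\|_{6k}\le C_k\sqrt{\theta+\alpha}.$$

Apply Markov's inequality and a union bound. With probability at least $1-C_k(\theta+\alpha)^k$, all these errors up to time $(\theta+\alpha)^{-k}$ are at most $\zeta'=\min(\kappa,\zeta)/2$.

On this event, suppose that the first exit from $\mathcal R$ violates the constraint on $f$. Start from the last earlier time at which $f\le a_f$, and cut the intervening time into blocks of $\lceil1/\vartheta\rceil$ steps. The first step has drift at most $C\vartheta$. Apart from this, each complete block contributes at most $-\kappa+\zeta'<0$, and the last block contributes at most $\zeta'$. So $f\le a_f+\zeta'+C\vartheta<a_f+\zeta$ at the exit, a contradiction. ∎

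### B. Backlogged Initial States

Without the clip, a server that receives little traffic retains a large, stale estimate. This raises the threshold and lets the other server build up a larger backlog. The two servers then exchange roles.

**Theorem 6.** *Let $r=2$, $\mu_1=\mu_2=2/3$ and $\alpha=\rho\theta$, where $\rho>0$ is fixed. For every sufficiently small $\varepsilon$ there are $C,\gamma>0$ with the following property. For all small $\theta$, there is an initial state with $|W(0)|+|\hat s(0)|\le C/\theta$ from which the original scheme satisfies*

$$P\Big(\max_iW_i(n)\ge\tfrac1\theta\ \text{ and }\ \max_i\hat s_i(n)\ge\tfrac1\theta\ \text{ for all }n\le e^{\gamma/\theta}\Big)\ge1-e^{-\gamma/\theta}.$$

From the same state, Algorithm 1 converges in $O(\theta^{-1}\log\theta^{-1})$ steps, under the hypotheses of Theorem 4.

*Proof.* Use the variables $t=\theta n$, $w=\theta W$, $u=\theta\hat s$ and $q=p_2$, and put $\bar u=(u_1+u_2)/2$. A *fluid path* is a Lipschitz solution of

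$$\dot w_i=\tfrac32p_i-1\ \text{ (reflected at }0),\qquad\dot u_i=\rho p_i(w_i-u_i),$$

$$\dot q=v_2\,q(1-\varepsilon-q)-v_1(q-\varepsilon)(1-q).$$

Here $v_i(t)\in[0,1]$ equals $1$ when $w_i<\bar u$ and $0$ when $w_i>\bar u$. If $v_1=v_2=1$, then $\dot q=\varepsilon(1-2q)$.

Put $M_-=\varepsilon^{-1/5}$ and $M_+=\varepsilon^{-2/5}$. Let $\Sigma$ be the compact set of states with

$$|q-\tfrac12|\le\tfrac1{10},\quad w_1\le1,\quad M_-\le w_2\le M_+,\quad|u_2-w_2|\le4/\rho,\quad u_1\le e^{-\rho/4}w_2 .$$

Let $\Sigma'$ be its image under exchange of the servers. We first show that every fluid path from $\Sigma$ enters the interior of $\Sigma'$, relative to the state space, by time $3M_+$. In parts a) to c), $M=w_2(0)$, constants depend only on $\rho$, and $o(1)$ refers to $\varepsilon\to0$.

*a) Server 1 fills.* We have $|\dot w_i|\le1$, and $u_i$ is a weighted average of $u_i(0)$ and earlier values of $w_i$. Hence $w_1<\bar u<w_2$ on $[0,\beta M]$, for a small $\beta=\beta(\rho)>0$. On this interval $q-\varepsilon\le e^{-2t/5}$, and $e^{-2\beta M/5}\le\varepsilon$.

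Let $t_1$ be the minimum of $3M$ and the first time at which $w_1\ge\bar u$. Before $t_1$ we have $v_1=1$, so $\dot q\le\varepsilon$. Therefore, on $[0,t_1]$,

$$q\le\min\big(\tfrac35,\ e^{-2t/5}+\varepsilon(2+t)\big).$$

As $\varepsilon M^2=o(1)$, the integral of $q$ is $O(1)$. It follows that $w_1=t/2+O(1)$, and that $w_2$ decreases and reaches $0$ at time $M+O(1)$. Moreover $u_2\le M+4/\rho$ and $|\dot u_2|\le\rho q\,(t+4/\rho)$. Thus

$$u_2=M+O(1+\varepsilon M^3)=(1+o(1))M .$$

The difference $d=w_1-u_1$ obeys $\dot d=\dot w_1-\rho p_1d$. Hence $|d|\le3/\rho$ from time $\beta M$ onward, as long as $q\le3/5$. Since

$$2(w_1-\bar u)=(w_1-u_2)+d,\tag{17}$$

we obtain $t_1=(2+o(1))M$ and $|w_1(t_1)-u_2(t_1)|\le3/\rho$.

On $[3M/2,t_1]$ both servers are rewarded. There $\dot q\ge\varepsilon/2$ and $\dot u_2=-\rho qu_2$, so $u_2$ loses at least $\kappa\varepsilon M^3$. In summary,

$$M-C-C\varepsilon M^3\le w_1(t_1)\le M+C-\kappa\varepsilon M^3,\qquad\varepsilon\le q(t_1)\le\sqrt\varepsilon.\tag{18}$$

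*b) The traffic switches.* Follow the path after $t_1$, as long as $q\le1/2$ and $u_2\ge3/(2\rho)$. Then $w_2=0$, $v_2=1$ and $0\le\dot q\le q$. Also

$$\dot w_1-\dot u_2\ge\tfrac12-\tfrac32q+\rho qu_2\ge\tfrac12 .$$

By (17), we have $v_1=0$ from time $t_1+13/\rho$ onward, and so $\dot q\ge q/3$. Before that time, $q=o(1)$.

Hence $\int_{t_1}^tq\le2$ and $u_2\ge e^{-2\rho}u_2(t_1)$, so the condition on $u_2$ never fails. Thus $q$ reaches $1/2$ at a time $t_2$ with

$$\tfrac13\log\tfrac1\varepsilon\le t_2-t_1\le4\log\tfrac1\varepsilon,\qquad\tfrac12-o(1)\le\int_{t_1}^{t_2}q\le2 .$$

*c) Return.* Put $M'=w_1(t_2)=w_1(t_1)+(t_2-t_1)/2+O(1)$. By (18),

$$\kappa\log\tfrac1\varepsilon-C\varepsilon M^3\le M'-M\le C\log\tfrac1\varepsilon-\kappa\varepsilon M^3 .$$

So $M'=(1+o(1))M$. Furthermore $M'>M$ if $M\le2M_-$, and $M'<M$ if $M\ge M_+/2$. It follows that $M_-<M'<M_+$.

At time $t_2<3M_+$ we also have

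$$q=\tfrac12,\qquad w_2=0,\qquad|u_1-w_1|\le3/\rho,\qquad u_2\le e^{-\rho/3}M'.$$

This point is interior to $\Sigma'$. Throughout $[0,t_2]$, both $\max_iw_i$ and $u_2$ are at least $\kappa M>2$.

*d) The random system.* Fix $\varepsilon$, and start the scaled chain anywhere in $\Sigma$. For $\zeta>0$, consider the event that, during the first $\lceil3M_+/\theta\rceil$ steps, all $\theta\sigma_n$ and $\theta\tau_n$ are at most $\zeta$, and the martingale parts of $q$, $u$ and the unreflected workloads stay within $\zeta$ of zero. On this event the chain stays in a fixed ball. Inside that ball, the martingale increments divided by $\theta$ have uniformly exponential tails. The exponential martingale inequality therefore shows that the event fails with probability at most $e^{-\gamma(\zeta)/\theta}$, for small $\theta$.

We claim that, for sufficiently small $\zeta$ and $\theta$, this event forces the chain to enter $\Sigma'$ within these steps, with $\max_iw_i\ge1$ and $\max_iu_i\ge1$ until then. Otherwise, take a sequence of counterexamples with $\zeta,\theta\to0$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. Along a further subsequence, the conditional reward probabilities $1-\exp(-\frac23(\bar u-w_i)^+/\theta)$ converge weakly to functions $v_i$ of the required kind. Since the reflection map is continuous, the limit is a fluid path from $\Sigma$. This contradicts part c).

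The same statement holds with $\Sigma$ and $\Sigma'$ exchanged. Each passage takes at least one step. The strong Markov property and a union bound over $\lceil e^{\gamma(\zeta)/(3\theta)}\rceil$ passages complete the proof. ∎

## VI. Conclusion

With a clipped threshold and a small barrier, the automaton of [1] converges from every state, at every load below capacity, without separation of its learning rates. Its limiting mean square error has exact order $\theta+\alpha$. The original scheme shares this behavior for a superpolynomial time from an underloaded start, but can oscillate for an exponential time from a backlogged one.

Our results assume exponential service and feedback at dispatch. Feedback at completion, general service times, and convergence for barriers that are not small remain open.

## References

[1] A. Yazidi, I. Hassan, H. L. Hammer, and B. J. Oommen. Achieving fair load balancing by invoking a learning automata-based two time scale separation paradigm. *IEEE Transactions on Neural Networks and Learning Systems*, 2020.

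[2] A. Yazidi and H. L. Hammer. Solving stochastic nonlinear resource allocation problems using continuous learning automata. *Applied Intelligence*, 48(11):4392–4411, 2018.

[3] I. Hassan, B. J. Oommen, and A. Yazidi. Adaptive learning with artificial barriers yielding Nash equilibria in general games. arXiv:2203.15780, 2022.

[4] K. S. Narendra and M. A. L. Thathachar. *Learning Automata: An Introduction*. Prentice-Hall, 1989.

[5] P. R. Srikantakumar and K. S. Narendra. A learning model for routing in telephone networks. *SIAM Journal on Control and Optimization*, 20(1), 1982.

[6] V. S. Borkar and P. R. Kumar. Dynamic Cesaro-Wardrop equilibration in networks. *IEEE Transactions on Automatic Control*, 48(3), 2003.

[7] P. Purkayastha and J. S. Baras. Convergence results for ant routing algorithms via stochastic approximation. *ACM Transactions on Autonomous and Adaptive Systems*, 2013.

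[8] P. Mertikopoulos and A. L. Moustakas. Balancing traffic in networks: Redundancy, learning and the effect of stochastic fluctuations. arXiv:0912.4012, 2009.

[9] T. Choudhury, G. Joshi, W. Wang, and S. Shakkottai. Job dispatching policies for queueing systems with unknown service rates. arXiv:2106.04707, 2021.

[10] S. van Kempen, J. Sanders, F. Sloothaak, and M. G. Wolf. Learning adaptive SED for heterogeneous load balancing. arXiv:2609.06881, 2026.

[11] S. U. Haque and S. T. Maguluri. Stochastic approximation with unbounded Markovian noise: A general-purpose theorem. arXiv:2410.21704, 2024.

[12] D. R. Lamouri, D. Baudry, and N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409, 2026.

[13] R. Singh, V. S. Borkar, and E. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.

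[14] C. Andrieu, V. B. Tadić, and M. Vihola. On the stability of some controlled Markov chains and its applications to stochastic approximation with Markovian dynamic. arXiv:1205.4181, 2012.

[15] A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[16] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3), 1982.

[17] M. Mitzenmacher. How useful is old information? *IEEE Transactions on Parallel and Distributed Systems*, 11(1), 2000.

[18] B. Jonglez, M. Boutier, and J. Chroboczek. A delay-based routing metric. arXiv:1403.3488, 2014.

[19] S. R. Balseiro, V. S. Mirrokni, and B. Wydrowski. Load balancing with network latencies via distributed gradient descent. arXiv:2504.10693, 2025.
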